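# Sorted Cutoffs: A Short Proof of the Equilibrium Characterization for Strategic Hiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Baek, Bastani, and Chen characterized the Nash equilibria of a game in which firms with limited interview capacity select applicants by a shared score. We give a short proof of their theorem. One identity shows that a firm's best response is to interview exactly the applicants whose value to it reaches a cutoff. After the cutoffs are sorted, the pigeonhole principle shows that an applicant receives at least $m$ interviews exactly when the utility of being one of $m$ interviewers reaches the $m$-th cutoff. These two steps replace the six deviation arguments of the original proof and give a formula for the equilibrium thresholds. The proof applies unchanged to firms with unequal capacities.

## 1 Introduction

Employers who buy their screening from one vendor agree on which applicants look best. An interview with such an applicant is worth less when rivals are interviewing the same person, so each employer must weigh quality against competition.

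Baek, Bastani, and Chen (2025), henceforth BBC, model this tradeoff as a game among $N$ firms. Their main theorem (Theorem 3.1) describes all pure equilibria through score thresholds $\tau_1\le\dots\le\tau_N$, where $\tau_m$ is the score at which applicants begin to receive an $m$-th interview. Their limits for equilibrium welfare rest on this description.

To show that an equilibrium has this form, BBC construct six separate profitable deviations. These show in turn that capacity binds, that congestion rises with the score, that $\tau_1>0$, that consecutive thresholds differ, that the utilities at the thresholds are ordered, and that certain interviews force others. The case of full capacity is treated separately. In this paper, we instead compute the thresholds directly from the firms' best responses.

### 1.1 Summary of Results

**A short proof of the characterization.** We prove both directions of BBC's theorem for general utility functions (Theorem 3.1). The proof, in Appendix A.1, uses two lemmas of a few lines each and no outside result beyond the intermediate value theorem. The first lemma gives each firm a cutoff $\lambda_i$. The second says that if $\lambda_1\le\dots\le\lambda_N$, then

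$$\text{at least } m \text{ firms interview score } s \iff U_m(s)\ge\lambda_m,$$

where $U_m(s)$ is the utility of being one of $m$ interviewers.

**Existence and welfare.** As applications, we briefly rederive BBC's existence result and their limits for the Price of Naive Selection and the Price of Anarchy. The main proof does not use these.

### 1.2 Implications

**Meaning of the thresholds.** The cutoff $\lambda_i$ is the shadow price of firm $i$'s capacity. The utility at the $m$-th threshold is the $m$-th smallest shadow price, which explains why these utilities are nondecreasing.

**Weaker hypotheses.** The proof never compares the capacities of two firms, and it needs only that competition weakly lowers utility. Theorem 3.1 therefore also holds with capacities $c_1,\dots,c_N$ and with $U_n\ge U_{n+1}$.

### 1.3 Related Work

**Algorithmic monoculture.** Kleinberg and Raghavan (2021) showed that a shared ranking algorithm can lower welfare, and Kleinberg, Sinanaj, and Tardos (2026) bounded the loss. In those papers firms choose a source of advice. The model used here, the characterization, and the existence and welfare results are due to BBC. We know of no earlier proof of the characterization other than theirs. Our new argument is for necessity, the longer direction. For sufficiency we keep their comparison of an interviewed applicant with a skipped one, in shortened form.

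**Cutoffs and market entry.** Both of our tools are classical, and we prove the versions we need. The identity in Lemma A.1 is the one behind the lemma of Neyman and Pearson (1933) and the bathtub principle (Lieb and Loss, 2001, Theorem 1.14). Lemma A.2 adapts an idea from entry games. Berry (1992) orders firms by profitability and shows that the number of entrants is determined even when their identities are not, and Bresnahan and Reiss (1991) describe that number by thresholds in market size. Our contribution is to observe that pricing capacity turns the hiring game into one such entry game at each score.

## 2 Model

There are $N\ge2$ firms, indexed by $[N]=\{1,\dots,N\}$. An applicant's score $S$ has a density that is positive on $[0,1]$.

**Firm strategies.** A strategy $f_i$ is the indicator function of a finite union of intervals, the scores that firm $i$ interviews. It must satisfy $\mathbb E f_i(S)\le c$, where $c\in(0,1]$ is the capacity. For a profile $\mathbf f=(f_1,\dots,f_N)$, write $M(s)=\sum_i f_i(s)$ and $M_{\max}=\max_s M(s)$.

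Changing a strategy at finitely many points changes no payoff, so a pointwise description of equilibria requires a convention about endpoints. We take scores in $[0,1)$ and intervals of the form $[a,b)$. Every strategy can be put in this form by changing finitely many points, and two strategies of this form that agree almost surely are equal.

**Utility.** A firm earns $U_n(s)$ from interviewing score $s$ when $n$ firms do so in total.

**Assumption 2.1.** Each of $U_1,\dots,U_N$ is continuous and strictly increasing on $[0,1]$ and vanishes at $0$. For $s>0$, we have $U_1(s)>\dots>U_N(s)$.

Define the *value* of score $s$ to firm $i$, and the payoff of a strategy $g$, by

$$v_i(s)=U_{1+\sum_{j\ne i}f_j(s)}(s),\qquad u(g,f_{-i})=\mathbb E[g(S)v_i(S)].$$

The value depends only on the other firms' strategies $f_{-i}$. In terms of $M$, it is

$$v_i(s)=\begin{cases}U_{M(s)}(s)&\text{if } f_i(s)=1,\\ U_{M(s)+1}(s)&\text{if } f_i(s)=0.\end{cases}\tag{1}$$

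**Solution concept.** A *best response* of firm $i$ is a strategy that maximizes $u(\cdot,f_{-i})$. A *Nash equilibrium* is a profile in which every firm plays a best response.

## 3 Characterizing Equilibria through Cutoffs

We introduce the idea with an example and then state the theorem.

**Cutoffs.** We say that firm $i$ has *cutoff* $\lambda_i\ge0$ if $f_i=\mathbf 1\{v_i\ge\lambda_i\}$. Such a firm behaves as if it had unlimited capacity but paid $\lambda_i$ per interview. Each score is then a separate market, and the cutoffs are the firms' costs of entering it.

**An example.** BBC's Figure 3 has two firms, uniform scores, $c=0.35$, and $U_n(s)=s/n$. Firm 1 interviews $[0.4,0.55)\cup[0.8,1)$, and firm 2 interviews $[0.55,0.8)\cup[0.9,1)$. A firm's value is $s/2$ on its rival's set and $s$ elsewhere, so these sets are exactly $\{v_1\ge0.4\}$ and $\{v_2\ge0.45\}$. First interviews begin where $U_1(s)=0.4$, and second interviews begin where $U_2(s)=0.45$. Thus the two cutoffs determine the thresholds $\tau_1=0.4$ and $\tau_2=0.9$.

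### 3.1 Formal Characterization

**Theorem 3.1 (BBC).** *Suppose Assumption 2.1 holds. A profile $\mathbf f$ is a Nash equilibrium if and only if some thresholds $0=\tau_0\le\tau_1\le\dots\le\tau_N\le\tau_{N+1}=1$ have the following properties.*

1. *$\Pr(f_i(S)=1)=c$ for every firm $i$.*
2. *$M=m$ on $[\tau_m,\tau_{m+1})$ for $m=0,\dots,N$.*
3. *$U_n(\tau_n)\le U_m(\tau_m)$ whenever $n<m\le M_{\max}$.*
4. *Let $n<m\le M_{\max}+1$ with $U_n(\tau_n)<U_m(\tau_m)$. If firm $i$ interviews a score $s\in[\tau_n,\tau_{n+1})$ with $U_n(s)<U_m(\tau_m)$, then it interviews every $s'\in[\tau_{m-1},\tau_m)$ with $U_m(s')>U_n(s)$.*

In conditions 3 and 4 the indices lie in $[N]$, where the utilities are defined. Condition 2 has the range used in BBC's proof (their Appendix A.1). Their main text lists only $m\le M_{\max}$, which is equivalent once the unused thresholds are set to $1$, as they are in that proof.

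### 3.2 Equilibrium Properties

The proof of Theorem 3.1 also identifies the thresholds.

**Proposition 3.1.** *In a Nash equilibrium every firm has a cutoff. If the firms are numbered so that $\lambda_1\le\dots\le\lambda_N$, then $\tau_m=U_m^{-1}(\lambda_m)$ for $1\le m\le M_{\max}$.*

BBC call an equilibrium *equal-utility* if $U_m(\tau_m)$ is the same for all $1\le m\le M_{\max}$. One is obtained by giving all firms the same cutoff (Appendix A.2).

**Proposition 3.2 (BBC).** *Under Assumption 2.1, an equal-utility Nash equilibrium exists.*

## 4 Social Welfare

We now specialize to BBC's two hiring schemes. Under *correlated* offers $U_n(s)=s/n$, and under *independent* offers $U_n(s)=(1-(1-s)^n)/n$.

The welfare $\mathrm{SW}(\mathbf f)$ is the sum of the firms' payoffs. Let $\mathrm{SW}_{\rm NE}$ be its infimum over equilibria and $\mathrm{SW}_{\max}$ its supremum over all profiles. Let $\mathrm{SW}_{\rm naive}$ be its value when every firm interviews $[s_c,1)$, where $\Pr(S\ge s_c)=c$. The Price of Naive Selection and the Price of Anarchy are

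$$\mathrm{PoNS}=\mathrm{SW}_{\rm NE}/\mathrm{SW}_{\rm naive},\qquad \mathrm{PoA}=\mathrm{SW}_{\max}/\mathrm{SW}_{\rm NE}.$$

The next result collects the limits in BBC's Theorems 4.2–4.5. It is proved in Appendix A.3.

**Theorem 4.1 (BBC).** *Fix the score distribution and either scheme.*

1. *For fixed $N$, as $c\to0$, $\mathrm{PoNS}\to N$ and $\mathrm{PoA}\to1$.*
2. *For fixed $N$, as $c\to1$, $\mathrm{PoNS}\to1$.*
3. *For fixed $c$, as $N\to\infty$, $\mathrm{PoA}\to1$. The PoNS tends to $1/c$ under independent offers and to $\mathbb E[S]/\mathbb E[S\,\mathbf 1\{S\ge s_c\}]$ under correlated offers. The latter limit is $1/(c(2-c))$ for uniform scores.*

## 5 Conclusion and Discussion

The capacity constraint is the only link between a firm's decisions at different scores. Once it is replaced by a price, the threshold structure follows by counting the firms at a single score.

**Common utilities.** The count needs all firms to share the functions $U_n$, so that one ordering of the firms works at every score. With firm-specific utilities, best responses still have cutoffs, but that ordering can vary with the score.

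**Scope.** We have not revisited BBC's non-asymptotic welfare comparisons, best-response dynamics, or extensions.

## A Proof of Main Results

### A.1 Proof of Theorem 3.1 and Proposition 3.1

We prove two lemmas, then necessity, and then sufficiency.

Fix $f_{-i}$. The score space splits into finitely many intervals $[a,b)$, on each of which $v_i$ equals a single $U_n$. Hence, for every $\lambda$, the set $\{v_i=\lambda\}$ is finite, and $\{v_i\ge\lambda\}$ is a finite union of intervals of the form $[a,b)$.

**Lemma A.1.** *A strategy $f_i$ is a best response if and only if $\mathbb E f_i(S)=c$ and $f_i=\mathbf 1\{v_i\ge\lambda\}$ for some $\lambda\ge0$.*

**Proof.** Since $v_i(S)$ has no atoms, $\Pr(v_i(S)\ge\lambda)$ is continuous in $\lambda$. It is $1$ at $\lambda=0$ and $0$ for large $\lambda$, so it equals $c$ for some $\lambda\ge0$. Take any such $\lambda$, and let $h=\mathbf 1\{v_i\ge\lambda\}$. For every strategy $g$, we have $(h-g)(v_i-\lambda)\ge0$ pointwise, so

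$$u(h,f_{-i})-u(g,f_{-i})=\mathbb E\big[\,|h(S)-g(S)|\cdot|v_i(S)-\lambda|\,\big]+\lambda\big(c-\mathbb E g(S)\big).$$

Both terms are nonnegative, and the first is positive unless $g=h$. Thus $h$ is the unique best response, which gives both directions. ∎

**Lemma A.2.** *Suppose the firms have cutoffs $\lambda_1\le\dots\le\lambda_N$. Then for every score $s$ and every $m\in[N]$,*

$$M(s)\ge m\iff U_m(s)\ge\lambda_m.$$

**Proof.** If $M(s)\ge m$, then some firm $i\ge m$ interviews $s$. By (1),

$$U_m(s)\ge U_{M(s)}(s)=v_i(s)\ge\lambda_i\ge\lambda_m.$$

If $M(s)<m$, then some firm $i\le m$ skips $s$. By (1),

$$U_m(s)\le U_{M(s)+1}(s)=v_i(s)<\lambda_i\le\lambda_m.\qquad∎$$

**Proof of Theorem 3.1 and Proposition 3.1.** Let $\mathbf f$ be a Nash equilibrium. Lemma A.1 gives **condition 1** and a cutoff for each firm. Number the firms so that $\lambda_1\le\dots\le\lambda_N$. Set $\tau_m=U_m^{-1}(\lambda_m)$ if $\lambda_m<U_m(1)$, and $\tau_m=1$ otherwise. By Lemma A.2,

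$$\{M\ge m\}=[\tau_m,1)\qquad\text{for all } m\in[N].$$

These sets are nested, so the thresholds are nondecreasing and **condition 2** holds. For $m\le M_{\max}$ the set is nonempty, so $U_m(\tau_m)=\lambda_m$. This gives **condition 3** and Proposition 3.1. For $i,s,s'$ as in **condition 4**, equation (1) gives

$$v_i(s')\ge U_m(s')>U_n(s)=v_i(s)\ge\lambda_i,$$

so firm $i$ interviews $s'$.

For the **converse**, assume conditions 1–4 and fix a firm $i$. We claim that $v_i(s)\ge v_i(s')$ whenever $f_i(s)=1$ and $f_i(s')=0$. Put $n=M(s)$ and $m=M(s')+1$, both of which lie in $[N]$. By condition 2, $s\in[\tau_n,\tau_{n+1})$ and $s'\in[\tau_{m-1},\tau_m)$. If the claim fails, then (1) gives

$$U_n(\tau_n)\le U_n(s)<U_m(s')<U_m(\tau_m).$$

Since $n\le M_{\max}$, condition 3 forces $n<m$. Condition 4 then gives $f_i(s')=1$, a contradiction.

Now let $\lambda=\inf\{v_i(s):f_i(s)=1\}\ge0$. By the claim, $f_i$ agrees with $\mathbf 1\{v_i\ge\lambda\}$ outside the finite set $\{v_i=\lambda\}$, so the two are equal. By condition 1 and Lemma A.1, $f_i$ is a best response. ∎

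### A.2 Proof of Proposition 3.2

**Proof.** We use BBC's cyclic construction. The sum $\sum_{m\in[N]}\Pr(U_m(S)\ge\lambda)$ falls continuously from $N$ to $0$ as $\lambda$ grows from $0$. Choose $\lambda$ at which it equals $Nc$, and let $k(s)$ be the number of $m\in[N]$ with $U_m(s)\ge\lambda$. Then $U_m(s)\ge\lambda$ exactly when $m\le k(s)$.

Each nonempty set $\{k=m\}$ with $m\ge1$ is an interval. Cut it into $N$ intervals of equal probability, and assign the $j$-th to firms $j,\dots,j+m-1$ modulo $N$. Then $M=k$, and every firm interviews mass $\mathbb E k(S)/N=c$. By (1), every firm has cutoff $\lambda$. The profile is an equilibrium by Lemma A.1, and it is equal-utility by Proposition 3.1. ∎

### A.3 Proof of Theorem 4.1

**Proof.** Put $W_n=nU_n$ and $W_0=0$, so that $\mathrm{SW}(\mathbf f)=\mathbb E\,W_{M(S)}(S)$. For $n\ge1$ we have $s\le W_n(s)\le1$. For $s>0$, the sequence $W_n(s)$ is nondecreasing, with limit $W_\infty(s)=s$ under correlated offers and $W_\infty(s)=1$ under independent offers.

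Choose an equilibrium $\mathbf f$ of each instance, so that $\mathbb E M(S)=Nc$. The limits below hold for every such choice, and therefore for the infimum $\mathrm{SW}_{\rm NE}$.

*Part 1.* Suppose $Nc\le\Pr(S\ge1/2)$. If $M_{\max}\ge2$, then condition 3 gives $\tau_1=U_1(\tau_1)\le U_2(\tau_2)<1/2$. This implies $Nc\ge\Pr(S\ge\tau_1)>\Pr(S\ge1/2)$, a contradiction. So $M_{\max}=1$ and $\Pr(S\ge\tau_1)=Nc$. Hence

$$Nc\,\tau_1\le\mathrm{SW}(\mathbf f)\le\mathrm{SW}_{\max}\le Nc,\qquad c\,s_c\le\mathrm{SW}_{\rm naive}\le c.$$

Both $\tau_1$ and $s_c$ tend to $1$ as $c\to0$, which gives the two limits.

*Part 2.* In both the equilibrium and the naive profile, a union bound gives $\Pr(M(S)<N)\le N(1-c)$. Both welfares therefore tend to $\mathbb E\,W_N(S)>0$.

*Part 3.* Since $M_{\max}\ge Nc$, condition 3 gives $U_m(\tau_m)\le1/M_{\max}\le1/(Nc)$ for $1\le m\le Nc$. For fixed $m$ and $s>0$, it follows that $\tau_m\le s$, and so $M(s)\ge m$, once $N$ is large. Thus $M(s)\to\infty$ for every $s>0$. By dominated convergence,

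$$\mathrm{SW}(\mathbf f)\to\mathbb E\,W_\infty(S),\qquad \mathrm{SW}_{\rm naive}\to\mathbb E\big[W_\infty(S)\mathbf 1\{S\ge s_c\}\big].$$

Dividing gives the limits of the PoNS. Finally, $\mathrm{SW}(\mathbf f)\le\mathrm{SW}_{\max}\le\mathbb E\,W_\infty(S)$, so $\mathrm{PoA}\to1$. ∎
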